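# Orthant-Wise Quasi-Newton Methods With and Without the Gradient Step: Tight Bounds and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Orthant-Wise Limited memory Quasi-Newton (mOWL-QN) method changes OWL-QN in two places. It takes a proximal gradient step when a coordinate within $\epsilon$ of zero is pushed toward zero, and it uses a different line search. We determine what each change contributes, for smooth, possibly non-convex losses and quasi-Newton matrices whose eigenvalues are bounded above and away from zero. Let $\gamma$ be the sufficient decrease constant and $\beta$ the backtracking factor. With the modified line search, the gradient step can be deleted if and only if $\gamma<\beta$; otherwise the resulting method can fail on a one-dimensional Lasso. With neither change, the method can approach a cycle of two non-stationary points from an open set of starting points. This happens for a non-convex loss on $\mathbb R^3$, with safeguarded L-BFGS matrices whose condition numbers are arbitrarily close to one. For $\epsilon>0$, we prove matching upper and lower bounds, in the worst case over dimensions and regularization weights, on the number of iterations needed to bring the pseudo-gradient norm below a small $\tau$. The order is $\tau^{-2}$ times $1$, $\Lambda/\log\Lambda$ or $\Lambda$ according as $\gamma<\beta$, $\gamma=\beta$ or $\gamma>\beta$, where $\Lambda=3+\max(0,\log(\tau/\epsilon))$. With the original line search it is $\tau^{-2}(1+\tau/\epsilon)$.

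## 1. Introduction

Regularization by the $\ell_1$-norm is a standard way to learn sparse models (Tibshirani, 1996). The OWL-QN method (Andrew & Gao, 2007) is a popular solver for large problems of this kind, because it uses L-BFGS curvature information without solving a non-smooth subproblem. Its original convergence proof, however, is incorrect (Yu et al., 2010; Schmidt et al., 2011).

Gong & Ye (2015a) obtained a guarantee for convex losses by modifying the method. Their mOWL-QN algorithm switches to a proximal gradient step (GD-step) when a coordinate is very close to zero, a device related to the $\epsilon$-active sets of Bertsekas (1982). It also changes the line search. They regard a proof without the switch as "practically impossible", and recommend a tiny threshold such as $\epsilon=10^{-12}$.

Later work kept this design. Gong & Ye (2015b) use it for non-convex regularizers, Yao & Kwok (2016) observe that the analysis extends to non-convex losses, and Raff & Holt (2026) still describe the GD-step as required for the proof. Rates are known for related algorithms, including an orthant method with a proximal gradient backup (Keskar et al., 2015) and two-metric projection (Wu & Xie, 2024). These works do not show whether either modification is necessary, or what a tiny $\epsilon$ costs.

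In this paper, we answer both questions for smooth, possibly non-convex losses. With uniformly bounded and uniformly positive definite matrices, the worst-case number of iterations needed to reach a small pseudo-gradient norm $\tau$ is of exact order $W/\tau^2$, where $W$ is given in Table 1.

*Table 1. Summary of results, with $\Lambda=3+\max(0,\log(\tau/\epsilon))$.*

| Line search | Factor $W$ | Without the GD-step ($\epsilon=0$) |
|---|---|---|
| modified, $\gamma<\beta$ | $1$ | every limit point is stationary |
| modified, $\gamma=\beta$ | $\Lambda/\log\Lambda$ | can fail on a Lasso in $\mathbb R$ |
| modified, $\gamma>\beta$ | $\Lambda$ | can fail on a Lasso in $\mathbb R$ |
| original, any $\gamma,\beta$ | $1+\tau/\epsilon$ | can cycle on a non-convex loss in $\mathbb R^3$ |

The experiments of Gong & Ye (2015a) use $\gamma=0.01$ and $\beta=0.2$, which fall in the first row. For such parameters the modified line search gives the whole guarantee by itself. The GD-step by itself gives only a bound proportional to $1/\epsilon$.

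Our upper bounds rest on a potential function that credits a short step for the coordinates it moves to, or nearly to, zero. Our examples prescribe the iterates and then interpolate a loss. This technique is classical for cycling (Powell, 1973; Dai, 2002; Mascarenhas, 2004) and for slow convergence (Cartis et al., 2010). For smooth objectives, however, uniform bounds on the matrices rule out non-stationary cycles. Our cycle is caused by the orthant projection.

Section 2 reviews the algorithms. Section 3 proves the upper bounds, Section 4 gives the counterexamples, and Section 5 proves the lower bounds. Section 6 concludes.

## 2. mOWL-QN and Questions Left by the Existing Analysis

We consider
$$\min_{x\in\mathbb R^n}\ f(x)=l(x)+\lambda\|x\|_1,\tag{1}$$
where $\lambda>0$, $l$ is bounded from below and $\nabla l$ is $L$-Lipschitz. A point is stationary if $0\in\nabla l(x)+\lambda\partial\|x\|_1$. For convex $l$, the stationary points are the minimizers.

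### 2.1. Basics of mOWL-QN

Let $-v$ be the pseudo-gradient at $x$, that is, the least-norm element of $\nabla l(x)+\lambda\partial\|x\|_1$. Write $F(x)=l(x)+\lambda\mathbf 1^Tx$ and $g=\nabla F(x)$. Then $f=F$ on the non-negative orthant, and
$$v_i=\begin{cases}-g_i,& x_i>0,\ \text{ or } x_i=0 \text{ and } g_i\le0,\\ 2\lambda-g_i,& x_i<0,\ \text{ or } x_i=0\text{ and } g_i\ge2\lambda,\\ 0,&\text{otherwise.}\end{cases}\tag{2}$$
Let $\sigma$ be the sign function. Let $\pi(d;v)$ keep the entries of $d$ with $\sigma(d_i)=\sigma(v_i)$ and set the others to zero.

The method stops if $v=0$. Otherwise it forms
$$\mathcal I=\{i:\ 0<|x_i|\le\min(\|v\|,\epsilon),\ x_iv_i<0\}.$$
It then moves to $x^+=x(\alpha)$, where $\alpha$ is the first of $\alpha_0,\alpha_0\beta,\alpha_0\beta^2,\dots$ to pass the relevant test below. Here $\alpha_0>0$ and $\beta,\gamma\in(0,1)$.

**QN-step ($\mathcal I=\emptyset$).** Set $d=Hv$, $p=\pi(d;v)$ and $x(\alpha)=\pi(x+\alpha p;\xi)$, where $\xi_i=\sigma(x_i)$ if $x_i\ne0$ and $\xi_i=\sigma(v_i)$ otherwise. The test is one of
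$$\text{original rule:}\quad f(x)-f(x(\alpha))\ge\gamma\, v^T(x(\alpha)-x),\tag{3}$$
$$\text{modified rule:}\quad f(x)-f(x(\alpha))\ge\gamma\alpha\, v^Td.\tag{4}$$

**GD-step ($\mathcal I\ne\emptyset$).** Let $x(\alpha)$ minimize $\nabla l(x)^T(z-x)+\|z-x\|^2/(2\alpha)+\lambda\|z\|_1$ over $z$. The test is $f(x)-f(x(\alpha))\ge\gamma\|x(\alpha)-x\|^2/(2\alpha)$.

Setting $\epsilon=0$ deletes the GD-step. Thus OWL-QN is rule (3) with $\epsilon=0$, and mOWL-QN is rule (4) with $\epsilon>0$. We index iterations by superscripts and write
$$s=x^+-x,\qquad y=\nabla l(x^+)-\nabla l(x),\qquad \Delta=f(x)-f(x^+).$$

Our upper bounds allow any symmetric matrices with
$$\nu I\preceq H^k\preceq MI,\qquad \nu>0.\tag{5}$$
Our examples use L-BFGS with the safeguards of Gong & Ye (2015a, Remarks 4 and 5). A pair $(s,y)$ is stored only if $s^Ty\ge\delta$, where $\delta>0$, and $H=\hat H+\nu I$. Until a pair is stored, $\hat H=I$. Afterwards $\hat H$ is obtained from $\mu I$ by applying
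$$\hat H\leftarrow\Big(I-\frac{sy^T}{s^Ty}\Big)\hat H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}\tag{6}$$
for the last (at most) $m\ge1$ stored pairs, where $\mu=s^Ty/\|y\|^2$ for the latest one. We put $\bar\alpha=\alpha_0(1+\nu)$.

### 2.2. Questions Left by the Existing Analysis

Gong & Ye (2015a, Theorem 1) prove that, for convex $l$, every limit point of mOWL-QN is a minimizer. Their proof leaves three questions.

First, it uses $\epsilon>0$ to ensure that short QN-steps avoid the projection. Can $\epsilon$ be zero?

Second, their Remark 2 identifies the obstacle for OWL-QN as a coordinate that is non-zero but tends to zero along a subsequence. Can this cause a failure under Eq. (5), or is it only an obstacle to the proof?

Third, their lower bound on the step size vanishes with $\epsilon$. How does the iteration count actually depend on $\epsilon$?

## 3. Convergence Analysis

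In this section, $c$ and $C$ are positive constants that depend only on $L,\nu,M,\alpha_0,\beta,\gamma$ and may change from line to line. By the definition of $p$ and Eq. (5),
$$v_ip_i\ge\max(0,v_id_i),\qquad \|p\|^2\le\|d\|^2\le M\,v^Td,\qquad v^Td\ge\nu\|v\|^2.\tag{7}$$
Define the breakpoints $\hat\alpha_i=|x_i|/|p_i|$ if $x_ip_i<0$, and $\hat\alpha_i=\infty$ otherwise.

### 3.1. Estimates for One Iteration

We first record two descent estimates. They are essentially Propositions 4 and 5 of Gong & Ye (2015a), and they do not need convexity.

**Proposition 1** *(a) In a QN-step, $x_i(\alpha)-x_i=\min(\alpha,\hat\alpha_i)p_i$ for all $\alpha>0$, and*
$$f(x)-f(x(\alpha))\ge\sum_iv_ip_i\min(\alpha,\hat\alpha_i)-\frac{LM}{2}\alpha^2v^Td.\tag{8}$$
*Both rules accept every $\alpha\le\min\{\min_i\hat\alpha_i,\ 2(1-\gamma)/(LM)\}$.*

*(b) In a GD-step, $\|s\|^2/\alpha^2\le C\Delta$ and $\|v^+\|^2\le C\Delta$.*

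**Proof** (a) The formula for $x(\alpha)$ follows from the definition of $\pi$. At $x$ and $x(\alpha)$, $f$ agrees with the smooth function $z\mapsto l(z)+\lambda\xi^Tz$. The gradient of this function at $x$ equals $-v$ in every coordinate that moves. The descent lemma and Eq. (7) give Eq. (8). The last claim follows from $v^Tp\ge v^Td$.

(b) Comparing $z=x(\alpha)$ with $z=x$ and using the descent lemma gives
$$f(x)-f(x(\alpha))\ge(1-\alpha L)\|x(\alpha)-x\|^2/(2\alpha).$$
Hence the accepted $\alpha$ is at least $\min(\alpha_0,\beta(1-\gamma)/L)$, and the test gives the first bound. The optimality condition gives $y-s/\alpha\in\nabla l(x^+)+\lambda\partial\|x^+\|_1$. So $\|v^+\|\le(1+\alpha_0L)\|s\|/\alpha$. ∎

We next measure the part of $v$ that pushes non-zero coordinates toward zero. Define
$$b_i(x)=\max(0,-\sigma(x_i)v_i).$$
Let $w$ be non-decreasing on $[0,\infty)$, with $w(0)=0$ and $1\le w(u)\le\bar w$ for $u>0$. Put
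$$B(x)=\sum_iw(|x_i|)\,b_i(x)^2.$$

**Proposition 2** *(a) In a QN-step, $b_i(x^+)\le b_i(x)+|y_i|$. Moreover, $|x_i^+|\le|x_i|$ whenever $b_i(x)>0$.*

*(b) Under rule (4), there is a constant $C_1$, independent of $w$, such that $\Phi=B+C_1\bar wf$ satisfies $\Phi(x)-\Phi(x^+)\ge\|v\|^2$ in a GD-step, and*
$$\Phi(x)-\Phi(x^+)\ge\bar w\Delta+\sum_i\big(w(|x_i|)-w(|x_i^+|)\big)b_i(x)^2\tag{9}$$
*in a QN-step. Every term on the right of Eq. (9) is non-negative.*

**Proof** (a) The first claim is trivial if $x_i^+=0$. Otherwise,
$$b_i(x^+)=\max\big(0,\ \sigma(x_i^+)\nabla_il(x^+)+\lambda\big).$$
Replacing $\nabla_il(x^+)$ by $\nabla_il(x)$ changes this by at most $|y_i|$. If $x_i\neq0$, the result is $b_i(x)$, since the sign has not changed. If $x_i=0$, the result is zero, since $\sigma(x_i^+)=\sigma(v_i)$ and $\sigma(v_i)\nabla_il(x)+\lambda=-|v_i|$. For the second claim, $b_i(x)>0$ implies $x_ip_i\le0$.

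(b) In a QN-step we have $\|y\|\le LM\alpha\|v\|$ and
$$\Delta\ge\gamma\nu\alpha\|v\|^2.\tag{10}$$
Hence $2\|v\|\|y\|+\|y\|^2\le C\Delta$. Since $b_i(x)\le|v_i|$, part (a) gives
$$B(x^+)\le\sum_iw(|x_i^+|)b_i(x)^2+C\bar w\Delta.$$
This proves Eq. (9) for large $C_1$. The terms are non-negative by (a).

In a GD-step, soft thresholding gives $s_i=\alpha v_i$ whenever $b_i(x)=0$. For the other indices, $|v_i|=b_i(x)$. By Proposition 1(b), $\|v\|^2\le B(x)+C\Delta$ and $B(x^+)\le\bar w\|v^+\|^2\le C\bar w\Delta$. Adding these proves the claim. ∎

We now extract information from a rejected trial step. For an index set $S$, let $\theta(S)=\sum_{i\in S}\theta_i$, where $\theta_i=v_ip_i/v^Td$. By Eq. (7), $\theta_i\ge0$ and $\sum_i\theta_i\ge1$.

**Proposition 3** *In a QN-step, every set $S$ satisfies*
$$\sum_{i\in S}v_i^2\ge\frac{\nu}{M}\,\theta(S)^2\|v\|^2.\tag{11}$$
*If rule (4) selects $\alpha<\alpha_0$, then*
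$$\sum_i\theta_i\min\Big(\frac1\beta,\frac{\hat\alpha_i}{\alpha}\Big)<\frac\gamma\beta+E,\qquad\text{where } E=\frac{LM\alpha}{2\beta^2}.\tag{12}$$

**Proof** By Cauchy–Schwarz, $\theta(S)^2\le\big(\sum_{i\in S}v_i^2\big)\|p\|^2/(v^Td)^2$. Together with Eq. (7), this gives Eq. (11). For Eq. (12), apply Eq. (8) to the rejected trial $\alpha/\beta$ and divide by $\alpha v^Td$. ∎

### 3.2. Upper Bounds on the Number of Iterations

Let $N(\tau)$ be the first $k$ with $\|v^k\|<\tau$, and let $G=\|v^0\|^2+f(x^0)-\inf f$.

**Theorem 1** *Assume Eq. (5), and let $W$ be as in Table 1. For all $\tau,\epsilon>0$,*
$$N(\tau)\le C\,G\,W/\tau^2.$$
*Under rule (4) with $\gamma<\beta$, we also have $\sum_k\|v^k\|^2\le CG$ for every $\epsilon\ge0$. In that case every limit point is stationary, even without the GD-step.*

**Proof** In a QN-step, let $K=\{i:\hat\alpha_i\le\alpha\}$ be the set of coordinates that the step moves to zero. Note that $b_i(x)=|v_i|$ whenever $\hat\alpha_i<\infty$.

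(a) *Rule (4) with $\gamma<\beta$.* Take $w=1$ on $(0,\infty)$ and consider a QN-step. If $\alpha=\alpha_0$ or $E\ge(1-\gamma/\beta)/2$, then $\Delta\ge c\|v\|^2$ by Eq. (10). Otherwise Eq. (12) gives $\theta(K^c)<\gamma/\beta+E$, so $\theta(K)\ge(1-\gamma/\beta)/2$. By Eq. (11), the sum in Eq. (9) is then at least $c\|v\|^2$.

Hence every iteration of either type satisfies
$$\Phi(x)-\Phi(x^+)\ge c\|v\|^2.\tag{13}$$
Summation proves both bounds. Since $v^k\to0$ and $\partial\|\cdot\|_1$ has a closed graph, every limit point is stationary.

In the remaining cases, let $\epsilon'=\min(\epsilon,\tau)$. In a QN-step with $\|v\|\ge\tau$, the condition $\mathcal I=\emptyset$ gives
$$|x_i|>\epsilon'\quad\text{whenever }\hat\alpha_i<\infty.\tag{14}$$

(b) *Rule (4) with $\gamma\ge\beta$.* If $\gamma>\beta$, set $\zeta=1-\beta$ and $E_0=(1-\gamma)/2$. If $\gamma=\beta$, set $\zeta=(1-\beta)\Lambda^{-1/4}$ and $E_0=\zeta/4$. For $u>0$, let $[u]$ be the point of $[\zeta\epsilon',\tau]$ nearest to $u$, and take
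$$w(u)=\zeta^{-2}+\frac{\log\big([u]/(\zeta\epsilon')\big)}{\log(1/\zeta)}.$$
In both cases $\bar w=w(\tau)\le CW$. We claim that $\Phi$ decreases by at least $c\tau^2$ whenever $\|v\|\ge\tau$. Since $\Phi(x^0)-\inf\Phi\le C\bar wG$, this suffices.

GD-steps are covered by Proposition 2. For a QN-step with $\alpha=\alpha_0$ or $E\ge E_0$, we have $\alpha\ge c\zeta$, and so $\bar w\Delta\ge c\tau^2$. Now assume $\alpha<\alpha_0$ and $E<E_0$, and let
$$S=\{i:\hat\alpha_i\le\alpha/(1-\zeta)\}.$$
Every $i\in S$ satisfies $|x_i^+|\le\zeta|x_i|$. We bound $\theta(S)$ in two subcases.

(1) If $\gamma>\beta$, Eq. (12) gives $\theta(S^c)<\gamma+\beta E$. Hence $\theta(S)\ge(1-\gamma)/2$.

(2) If $\gamma=\beta$, subtract $\sum_i\theta_i\ge1$ from Eq. (12). Since $1+\zeta\le1/(1-\zeta)\le1/\beta$, we obtain
$$\zeta\,\theta(S^c)-\theta(K)<E<\zeta/4.$$
If $\theta(K)\ge\zeta/4$, the claim follows from Eqs. (9) and (11), because $w$ drops by at least $\zeta^{-2}$ on $K$. Otherwise $\theta(S)\ge1/2$.

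We may therefore assume $\theta(S)\ge c$. If some $i\in S$ has $|x_i|>\tau$, then $\tau<\hat\alpha_i|p_i|\le\alpha M\|v\|/\beta$, and Eq. (10) gives $\Delta\ge c\tau^2$. Otherwise $\epsilon'<|x_i|\le\tau$ on $S$ by Eq. (14), so
$$w(|x_i|)-w(|x_i^+|)\ge w(|x_i|)-w(\zeta|x_i|)=1,\qquad i\in S.$$
Eqs. (9) and (11) then prove the claim.

(c) *Rule (3).* In a QN-step with $\|v\|\ge\tau$, Eq. (14) shows that all breakpoints exceed $\alpha_*=\epsilon'/(M\|v\|)$. Proposition 1(a) gives $\alpha\ge c\min(1,\alpha_*)$. Hence
$$\Delta\ge\gamma\min(\alpha,\alpha_*)\nu\|v\|^2\ge c\tau\epsilon'.$$
In a GD-step with $\|v^+\|\ge\tau$, Proposition 1(b) gives $\Delta\ge c\tau^2$. Thus $N(\tau)\le1+CG/(\tau\epsilon')$. This proves the bound, because $N(\tau)\ge1$ implies $G\ge\tau^2$. ∎

**Remark 1** *Eq. (13) also gives rates for convex losses. Let $\Psi=\Phi-C_1\min f$. The iterates are bounded, so convexity gives $\Psi(x^k)=O(\|v^k\|)$, and Eq. (13) then gives $\Psi(x^k)=O(1/k)$. Strong convexity gives $\Psi(x^k)=O(\|v^k\|^2)$ and hence a linear rate. Neither bound depends on $\epsilon$.*

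## 4. Counterexamples Without the GD-Step

We now show that each of the last three rows of Table 1 can fail when $\epsilon=0$. The parameters $\alpha_0,\nu,\delta,m$ are arbitrary.

### 4.1. The Modified Line Search with $\gamma\ge\beta$

**Theorem 2** *Use rule (4) with $\gamma\ge\beta$ and $\epsilon=0$. For $f(x)=\frac12(x+2)^2+|x|$, whose minimizer is $-1$, there is a starting point from which the iterates converge to $0$.*

**Proof** Since $y=s$, we have $H^k=1+\nu$ whether or not pairs are stored. Write trial steps as $a=\alpha(1+\nu)\in\{\bar\alpha\beta^j:j\ge0\}$. Choose $a_k$ in this set with $a_0\le1-\gamma$ and $a_{k+1}\le a_k^2/8$. Then $\sum_{i>k}a_i\le a_k^2/4$. Define
$$u_k=3\prod_{i\ge k}(1-a_i)^{-1},\qquad x^k=u_k-3>0.$$
At $x^k$ we have $v=-u_k$, and rule (4) asks for a decrease of $\gamma au_k^2$. The trial $a_k$ leads to $x^{k+1}$ and decreases $f$ by $a_k(1-a_k/2)u_k^2$, so it passes.

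Every trial point is non-negative. Hence no trial decreases $f$ by more than
$$f(x^k)-f(0)=\frac{u_k^2}{2}\Big(1-\prod_{i\ge k}(1-a_i)^2\Big)\le\frac{u_k^2}{2}\Big(2a_k-a_k^2+2\sum_{i>k}a_i\Big)<a_ku_k^2.$$
Every earlier trial has $\gamma a\ge\gamma a_k/\beta\ge a_k$, so it fails. The method therefore generates $\{x^k\}$, which tends to $0$. ∎

### 4.2. A Cycle for OWL-QN

We prescribe points $x^k\ge0$ in $\mathbb R^3$ and vectors $v^k$ that are positive wherever $x^k$ vanishes. By Eq. (2), any loss with $\nabla F(x^k)=-v^k$ has pseudo-gradient $-v^k$ at $x^k$, and then $y^k=v^k-v^{k+1}$. We choose function values afterwards so that each first trial is accepted.

The basic step erases one tiny coordinate, creates another, and moves the third coordinate a long way. Let $P$ be symmetric positive definite with
$$P_{12}>0,\qquad P_{13}>0,\qquad P_{23}<0.\tag{15}$$
Define the following vectors, whose denominators are positive:
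$$\varphi=\frac{(-P_{22},P_{12},0)}{P_{13}P_{22}-P_{12}P_{23}},\qquad \psi=\frac{(P_{12},-P_{11},0)}{P_{12}P_{13}-P_{11}P_{23}}.$$

**Proposition 4** *Let $\alpha_0H=P$. There are vectors $\varphi',\psi'$ and a number $c_0>0$, depending only on $P$, such that the following hold for $0<t,t'\le c_0h$.*

*(a) If $x=(t,0,z)$ with $z>h$, and $v=h\varphi+t'\varphi'$, then $x(\alpha_0)=(0,t',z-h)$.*

*(b) If $x=(0,t,z)$ with $z>0$, and $v=h\psi+t'\psi'$, then $x(\alpha_0)=(t',0,z+h)$.*

*In both cases $|v_3|=t'$, and $v$ is positive where $x$ vanishes.*

**Proof** Define $\varphi'$ and $\psi'$ by
$$\varphi'_3=-1,\quad (P\varphi')_2=1,\quad (P\varphi')_3=0;\qquad \psi'_3=1,\quad (P\psi')_1=1,\quad (P\psi')_3=0.$$
These systems are solvable, since their determinants are the two denominators above, up to sign.

Direct multiplication gives $P\varphi=(-*,0,-1)$ and $P\psi=(0,-*,1)$, where $*$ denotes a positive number. In (a), for small $c_0$, both $v$ and $Pv$ have the signs $(-,+,-)$. Moreover $(Pv)_1<-t$, $(Pv)_2=t'$ and $(Pv)_3=-h$. So $p=d$, and the projection sets the first coordinate to zero. Part (b) is the same, with the signs $(+,-,+)$. ∎

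For two consecutive steps of this kind, the first two entries of $s$ and the third entry of $y$ are tiny. Thus, for bounded $h$,
$$s^Ty=O(t_{\max}),\tag{16}$$
where $t_{\max}$ is the largest of the tiny coordinates involved. Such pairs are not stored when $t_{\max}$ is small.

We next show that L-BFGS itself produces a suitable $P$.

**Proposition 5** *Let $\kappa>1$. There are $R>0$, $h_0\in(0,R/4)$ and a matrix $P$ satisfying Eq. (15), with condition number at most $\kappa$, such that the following hold for all small $t,t'>0$.*

*(a) There are vectors $v^0,v^1,v^2$, bounded independently of $t,t'$, whose first trials lead from $x^0=0$ through $x^1,x^2$ to $x^3=(t,0,R/2)$.*

*(b) The points $x^1,x^2$ do not depend on $t,t'$. Their coordinates exceed $3R/4$, and $x^1_3\ne x^2_3$.*

*(c) If $v^3=h_0\varphi+t'\varphi'$, only the first of the three pairs is stored, and $\alpha_0H^k=P$ for $k=1,2,3$.*

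**Proof** Choose $\omega>0$ with $3\bar\alpha\omega^2\ge\delta$. Let $R=\bar\alpha\omega$ and $u=(2,-1,-1)$. For a small $\eta>0$, prescribe
$$v^0=\omega\mathbf 1,\qquad v^1=\omega\eta u.$$
Then $x^1=R\mathbf 1$ and $(s^0)^Ty^0=3\bar\alpha\omega^2$, so this pair is stored. Eq. (6) gives
$$\hat H=\frac{\bar\alpha}{1+2\eta^2}\Big(I+\frac\eta3(\mathbf 1u^T+u\mathbf 1^T)+\frac{4\eta^2}{3}\mathbf 1\mathbf 1^T\Big).$$
The matrix $P=\alpha_0(\hat H+\nu I)$ satisfies Eq. (15) for $\eta<1/2$. As $\eta\to0$, it tends to $p_0I$, where $p_0=\alpha_0(\bar\alpha+\nu)$.

For small $\eta$, $Pu$ has the signs of $u$, so $x^2=x^1+\omega\eta Pu$. This gives (b). Define $v^2$ and $h_0$ by
$$Pv^2=(t-x^2_1,\ -3R,\ R/2-x^2_3),\qquad h_0=\frac{5R}{p_0^2}(P_{13}P_{22}-P_{12}P_{23}).$$
At $t=t'=0$, letting $\eta\to0$ gives $h_0\to0$ and
$$v^2\to-\frac R{p_0}\Big(1,3,\frac12\Big),\qquad v^3\to-\frac R{p_0}(5,0,0),\qquad x^3-x^2\to-R\Big(1,1,\frac12\Big).$$
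Thus $v^2$ and $Pv^2$ are negative in every coordinate, and the first trial from $x^2$ is $x^3$. Furthermore,
$$\frac{(s^1)^Ty^1}{\omega\eta}\to-\frac{3R}2,\qquad (s^2)^Ty^2\to\frac{R^2}{p_0}\Big(\frac{17}4-5\Big).$$
Both limits are negative, so neither pair is stored. Fix $\eta$ so small that all these strict inequalities hold. By continuity they persist for small $t,t'>0$. ∎

**Theorem 3** *Let $\lambda>0$, $\beta,\gamma\in(0,1)$ and $\kappa>1$. There is a compactly supported $C^\infty$ loss on $\mathbb R^3$ and an $r>0$ such that OWL-QN with safeguarded L-BFGS, started at $0$ or anywhere in $(-r,0)^3$, behaves as follows.*

*(a) Every first trial is accepted.*

*(b) The matrices $H^k$ take only two values, each with condition number at most $\kappa$.*

*(c) The iterates have exactly two limit points, and neither is stationary.*

*The loss is a polynomial on a ball containing all the iterates.*

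**Proof** Start with Proposition 5. Put $\bar x=(0,0,R/2)$ and $\tilde x=(0,0,R/2-h_0)$. For $\rho\in(0,1)$ and $k\ge3$, let $t_k=t\rho^{k-3}$, and prescribe
$$x^k=\bar x+t_ke_1,\quad v^k=h_0\varphi+\rho t_k\varphi'\qquad(k\text{ odd}),$$
$$x^k=\tilde x+t_ke_2,\quad v^k=h_0\psi+\rho t_k\psi'\qquad(k\text{ even}).$$
For small $t$, Proposition 4 and Eq. (16) show that the first trial from $x^k$ is $x^{k+1}$ and that no further pair is stored.

The quadratics
$$F_3(x)=-(h_0\varphi+\rho x_1\varphi')^T(x-\bar x)+\tfrac12\rho\varphi'_1\,(x_1)^2,$$
$$F_4(x)=-(h_0\psi+\rho x_2\psi')^T(x-\tilde x)+\tfrac12\rho\psi'_2\,(x_2)^2$$
have gradient $-v^k$ at $x^k$ for odd and even $k\ge3$, respectively. With their values assigned to $f$, odd $k$ gives
$$\Delta^k=h_0\big(|\varphi_1|-\rho|\psi_2|\big)t_k+O(t_k^2),$$
$$(v^k)^Ts^k=h_0\big(|\varphi_1|+\rho\varphi_2+\rho\big)t_k+O(t_k^2).$$
For even $k$, exchange $(\varphi_1,\varphi_2)$ with $(\psi_2,\psi_1)$. Since $\gamma<1$, rule (3) holds for all $k\ge3$ if we choose first $\rho$ and then $t$ small.

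For $k=2,1,0$, let $F_k$ be the affine function with gradient $-v^k$ and
$$F_k(x^k)=F_{k+1}(x^{k+1})+(v^k)^Ts^k.\tag{17}$$
Since $(v^k)^Ts^k>0$, rule (3) also holds for these steps.

The five heights $z_j=x^j_3$, $0\le j\le4$, are distinct. Choose Hermite polynomials $Q_j$ with $Q_j(z_j)=1$, $Q_j(z_i)=0$ for $i\ne j$, and $Q_j'(z_i)=0$ for all $i$. Then
$$F(x)=\sum_{j=0}^4Q_j(x_3)F_j(x)$$
has the value and gradient of $F_j$ on the plane $x_3=z_j$. Let $l$ be $F-\lambda\mathbf 1^Tx$ times a smooth cutoff that equals one on a large ball. The run from $0$ is then the prescribed one, and its limit points are $\bar x$ and $\tilde x$. By Eq. (2), $v_2=h_0\varphi_2>0$ at $\bar x$ and $v_1=h_0\psi_1>0$ at $\tilde x$. So neither point is stationary.

Finally, let $x\in(-r,0)^3$ with $r$ small. By Eq. (2), $v$ is close to $(\omega+2\lambda)\mathbf 1$, so the first trial is projected to $0$. It is accepted because $f(x)-f(0)=-v^Tx+O(\|x\|^2)$ and $-v^Tx\ge\omega\|x\|_1$. Its pair is not stored because $s^Ty=O(r^2)$. The run then continues exactly as the run from $0$. ∎

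**Remark 2** *The example depends on skipping updates, but the pairs along the cycle cannot be stored indefinitely under Eq. (5). Indeed, $\hat Hy=s$ implies $\|\hat H\|\ge\|s\|^2/s^Ty$, while $\|s^k\|\ge h_0$ and $(s^k)^Ty^k\to0$. Also, $p=d$ throughout, so removing the alignment does not prevent the cycle.*

We close this section by showing that three variables are needed.

**Proposition 6** *If $n\le2$ and Eq. (5) holds, OWL-QN either stops at a stationary point or has a stationary limit point.*

**Proof** The sequences $\{x^k\}$, $\{v^k\}$ and $\{p^k\}$ are bounded. It therefore suffices to rule out $\|v^k\|\ge\tau>0$ for all $k$. Rule (3) gives $v^Ts\to0$. If $\alpha<\alpha_0$, the rejection of $\alpha/\beta$ and Eq. (8) give
$$v^Ts\le v^T(x(\alpha/\beta)-x)=O(\alpha^2).$$
Hence $v^Ts/\alpha\to0$, whether or not $\alpha=\alpha_0$.

It follows that $\sum_{i\notin K}v_ip_i\to0$, whereas $v^Tp\ge\nu\tau^2$. So for large $k$ there is an index $i_k\in K$ for which $b_{i_k}(x^k)$ is bounded away from zero. This index satisfies $x^k_{i_k}\ne0=x^{k+1}_{i_k}$. Also $x^k_{i_k}\to0$, because $|v^k_{i_k}x^k_{i_k}|\le (v^k)^Ts^k$.

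In particular $i_{k+1}\ne i_k$, so $n=2$ and $i_{k+2}=i_k$. Both coordinates of $x^{k+1}$ then tend to zero, so $y^k\to0$. Proposition 2(a) now gives $b_{i_k}(x^{k+2})\le\|y^{k+1}\|\to0$, a contradiction. ∎

## 5. Lower Bounds With the GD-Step

We first give a way to assemble a loss from affine pieces.

**Proposition 7** *Let $0<\lambda\le1$, $0\le q\le3$ and $T,A>0$. Take finitely many disjoint open balls, with centers $c_j$ and radii $2r_j$, inside $\{x:\max_ix_i<T\}$. Let $F_j$ be affine functions with*
$$|F_j(c_j)+q\,e_n^Tc_j|\le Ar_j^2,\qquad \|\nabla F_j+qe_n\|\le Ar_j.$$
*Then there is a $C^\infty$ loss, bounded from below, such that $F=F_j$ within distance $r_j$ of $c_j$ and*
$$\inf f\ge-q(T+1)-3A\max_jr_j^2.$$
*Its gradient has Lipschitz constant at most an absolute constant times $1+A$.*

**Proof** Let $\chi$ be smooth, with $\chi(u)=u$ for $u\le T$, $\chi(u)\le\min(u,T+1)$ everywhere, and $|\chi''|$ bounded by an absolute constant. Let $\vartheta:\mathbb R\to[0,1]$ be a fixed smooth function that equals one on $(-\infty,1]$ and zero on $[4,\infty)$. Set
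$$l(x)=-q\chi(x_n)-\lambda\sum_i\chi(x_i)+\sum_j\vartheta\Big(\frac{\|x-c_j\|^2}{r_j^2}\Big)\big(F_j(x)+qx_n\big).$$
The $j$-th term of the last sum vanishes outside the $j$-th ball. It is at most $3Ar_j^2$ in absolute value, and its Hessian has norm $O(A)$, independently of $n$. The claims follow, using $|u|\ge\chi(u)$. ∎

**Theorem 4** *Fix $\alpha_0,\beta,\gamma,\nu,\delta,m$ and one of the rules (3) and (4). Let $W$ be as in Table 1. There are $c,C,\tau_0>0$, depending only on these choices, with the following property. For all $0<\tau\le\tau_0$ and $\epsilon>0$, there is an instance of problem (1) with a possibly non-convex $C^\infty$ loss, $\lambda=\tau$, $L\le C$ and $G\le C$, on which the method with safeguarded L-BFGS satisfies*
$$\|v^k\|\ge\tau\quad\text{and}\quad H^k\preceq CI\qquad\text{for all }k\le cW/\tau^2.$$

**Proof** In parts (a) and (b) we build an instance with $\lambda=1$ and $\|v^k\|\ge1$. We then replace $f(x)$ by $\tau^2f(x/\tau)$. This preserves $L$ and multiplies $G$ by $\tau^2$. The new run is $\tau$ times the run of the unscaled instance with thresholds $\epsilon/\tau$ and $\delta/\tau^2$. The unscaled products $s^Ty$ will be bounded. So for small $\tau$ no pair is stored, and $H^k=(1+\nu)I$.

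(a) *Bounded $W$.* Let $n=1$, $x^0=0$ and $l=-2\chi$, where $\chi$ is as above with $T=\bar\alpha\lceil\tau^{-2}\rceil+1$. Under either rule, $x^k=k\bar\alpha$ and $v^k=1$ for $k\le\tau^{-2}$. Also $G=O(\tau^{-2})$. This settles the first row of Table 1. It settles the other rows when $\tau/\epsilon$ is bounded, so we now assume that $\tau/\epsilon$ is large.

(b) *Rule (4) with $\gamma\ge\beta$.* We construct a stall of $J\ge1/(1-\gamma)$ iterations and repeat it $\lceil\tau^{-2}\rceil$ times. Index the coordinates by $0,1,\dots,J+1$, and let $e$ be the last unit vector.

Let $\rho$ be the largest power of $\beta$ with
$$\rho\le\frac12,\qquad 1+2\rho-\frac1{20J}<\frac\gamma\beta.\tag{18}$$
Let $a_1$ be the largest number $\bar\alpha\beta^i$ not exceeding $\bar\alpha/30$, and put $a_j=a_1\rho^{j-1}$. Define
$$g=(3,J^{-1/2},\dots,J^{-1/2},0),$$
$$X_0=3\sum_{i=1}^Ja_i,\qquad X_j=J^{-1/2}\Big(\sum_{i<j}a_i+\frac{a_j}2\Big)\ \ (1\le j\le J),\qquad X_{J+1}=0.$$
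Then $\|X\|\le2\sqrt{10}\,a_1<\bar\alpha/4$.

For $0\le i\le\lceil\tau^{-2}\rceil$, prescribe the following affine pieces of $F$.

| Center | Value | Gradient |
|---|---|---|
| $c_i=2i\bar\alpha e$ | $-6i\bar\alpha$ | $g$ |
| $c_i'=c_i-\bar\alpha e_0$ | $-(6i+3)\bar\alpha$ | $e_0-e$ |
| $c_i''=c_i+\bar\alpha e$ | $-(6i+3)\bar\alpha$ | $-X/\bar\alpha-e$ |

Proposition 7 applies with radii $r_j=\bar\alpha/4$, $q=3$, $A=O(1)$ and $T=O(\tau^{-2})$. Starting at $x^0=c_0+X$, we have $L=O(1)$ and $G=O(\tau^{-2})$.

We claim that the method needs exactly $J$ QN-steps to go from $c_i+X$ to $c_i$. As before, write $a=\alpha(1+\nu)$. Suppose the steps $a_1,\dots,a_{k-1}$ have been taken. Coordinates $1,\dots,k-1$ are then zero, and by Eq. (2) their entries of $v$ vanish. The moving coordinates are $0,k,\dots,J$, and $9\le\|v\|^2\le10$. The ratio $x_j/g_j$ equals $a_k/2$ for $j=k$, and lies in $[a_k,(1+2\rho)a_k]$ for the other moving coordinates.

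All trial points stay in the affine piece around $c_i$. So a trial $a$ decreases $f$ by
$$D(a)=\sum_{j\in\{0,k,\dots,J\}}g_j^2\min(a,x_j/g_j).$$
We have $D(a_k)=a_k(\|v\|^2-1/(2J))\ge\gamma a_k\|v\|^2$. For $a\ge a_k/\beta$, Eq. (18) gives
$$D(a)\le a_k\Big((1+2\rho)\|v\|^2-\frac1{2J}\Big)<\frac\gamma\beta a_k\|v\|^2\le\gamma a\|v\|^2.$$
Hence the line search selects $a_k$, and the claim follows by induction.

By Eq. (2), the vectors $v$ at $c_i,c_i',c_i''$ are $-e_0$, $e_0+e$ and $X/\bar\alpha+e$. The next three first trials are therefore $c_i'$, $c_i''$ and $c_{i+1}+X$. Since $f(c_i')=F(c_i')+2\bar\alpha$, they decrease $f$ by $\bar\alpha$, $2\bar\alpha$ and $3\bar\alpha-g^TX\ge2\bar\alpha$. Each decrease is at least $\bar\alpha\|v\|^2$. So all three trials are accepted, and the next stall begins.

Every non-zero coordinate of these iterates has magnitude at least $a_J/(2\sqrt J)$. Hence no GD-step occurs if
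$$(J-1)\log(1/\rho)+\log(2\sqrt J/a_1)<\log(\tau/\epsilon).$$
By Eq. (18), $\log(1/\rho)$ is $O(1)$ if $\gamma>\beta$ and $O(\log J)$ if $\gamma=\beta$. We can thus take $J\ge c\Lambda$ and $J\ge c\Lambda/\log\Lambda$, respectively. The run has at least $J/\tau^2$ iterations with $\|v^k\|\ge1$.

(c) *Rule (3).* We unroll the cycle of Section 4.2 along the third axis, working directly with $\lambda=\tau$. Fix $R,h_0,P$ from Proposition 5 with $\kappa=2$, and set
$$t=t'=2\epsilon,\qquad h=2\tau/\min(\varphi_2,\psi_1).$$
Both $h$ and $t/h$ may be assumed as small as needed.

After $x^3=(t,0,R/2)$, use Proposition 4 to change the height $z_k=x^k_3$ successively by
$$-h_0,\ \ +3h_0,\ \ -h,\ \ +3h,\ \ -h,\ \ +3h,\ \dots$$
Continue up to the index $k_*=5+\lceil1/(ht)\rceil$. By Eq. (16), no further pair is stored. All non-zero coordinates exceed $\epsilon$, so no GD-step occurs. The choice of $h$ gives $\|v^k\|\ge\tau$ throughout.

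For $k\ge5$, the heights differ pairwise by at least $h$. Also $\|v^k\|=O(h)$, and $(v^k)^Ts^k\le qh$, where $q=C_2t$ for a constant $C_2$. Assign the values
$$F(x^k)=-q\big(z_5+(k-5)h\big),\qquad k\ge5.$$
Assign the five earlier values backward as in Eq. (17). Rule (3) then accepts every first trial.

For $k\ge5$, $F(x^k)+qz_k$ is either $0$ or $-2qh$, so it is $O(h^2)$. Apply Proposition 7 with centers $x^k$ and gradients $-v^k$. Use $r_k=h/4$ for $k\ge5$, and a small constant radius for $k\le4$. The balls are disjoint by Proposition 5(b) and the choice of heights. We can take $A=O(1)$ and $T=O(1/t)$, so $qT=O(1)$. Hence $L$ and $G$ are bounded, while $k_*\ge c/(\tau\epsilon)$. ∎

**Remark 3** *The lower bounds do not exploit the discontinuity of the pseudo-gradient as a measure of progress. For small $\tau$, every counted iterate satisfies $\|\nabla l(x^k)\|_\infty\ge\lambda+\tau$. So the proximal gradient residual also has norm at least $\tau$, for every step size.*

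## 6. Conclusions

In this paper, we determined how far the convergence theorem for mOWL-QN can be strengthened by removing its modifications. The GD-step can be removed exactly when $\gamma<\beta$, and the threshold is the same for convex and non-convex losses. For non-convex losses, the two modifications cannot both be removed. For every positive switching threshold, the bounds in Table 1 are tight up to constants over smooth, possibly non-convex losses.

Three questions are not addressed here. First, our cycle uses a non-convex loss, so it says nothing about the unmodified method on convex losses. Second, the cycle stores only one L-BFGS pair, and we do not know whether a cycle satisfying Eq. (5) exists when every pair is stored. Third, the dimension in part (b) of the proof of Theorem 4 grows with $\tau/\epsilon$, so the order in a fixed dimension may be smaller when $\gamma=\beta$.
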